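# Limits of Temporary Incentives in Asynchronous Imitation Dynamics on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward offered to a network of opponent-coordinating imitators at equilibrium is known to cause at most one switch per agent, and the optimal uniform reward can be found by binary search. These guarantees assume that the reward stays in place. We determine how much is lost when it is withdrawn. Suppose that $n$ agents of degree at most $\Delta$ share a fixed payoff matrix $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ with $a>b\ge0$ and $d>c\ge0$. For any fixed positive reward and $n\ge\Delta^4$, the largest number of switches after withdrawal, over all networks, durations and activation sequences, is $n\Delta^{\Theta(\Delta)}$ as $\Delta\to\infty$. We find the exponent up to a factor $1+o(1)$ for every such matrix. It is $\Delta/2$ for the identity matrix and $2\min\{a,d\}\Delta/(a-b+d-c)$ for almost every matrix. If both diagonal entries exceed both off-diagonal entries, the guarantees fail even under round-robin activation. A reward lasting one time step can then need $2^{\Omega(n)}$ rounds to convert the network, and for rational data it is PSPACE-complete to decide whether it ever does.

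## I. Introduction

People often copy whoever around them is doing best [1], so an agency can spread a behavior by paying those who have already adopted it. Riehl, Ramazi and Cao [2] developed this idea for networks of *opponent-coordinating* imitators, who earn more when their neighbors match their strategy. If such a network is at equilibrium and strategy $A$ is rewarded, then no agent abandons $A$, and a unique new equilibrium is reached after at most $n$ switches. Any reward can therefore be tested by a short simulation, which is the basis of their control algorithms and of later extensions [3]. The rewards in [2] are permanent, however, so their cost grows without bound over time. A natural improvement would be to pay them only briefly.

A network whose reward is withdrawn early still settles, since opponent-coordinating imitators equilibrate from every initial state [4]; see [3], [5] for mixed populations. To our knowledge, the worst-case length of this process has not been determined. Coordinating best-responders need only a number of switches linear in the number of edges [6]. Exponentially long runs are known for best responses with exponentially large edge weights [7], for imitation in congestion games [8], and for general monotone Boolean networks [9]. Prediction is PSPACE-hard for synchronous imitation in the prisoner's dilemma [10], which is not opponent coordinating. None of these lower bounds applies to imitators playing one fixed opponent-coordinating game on an unweighted graph.

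We show that neither the speed nor the tractability established in [2] extends to temporary rewards, even for identical agents. Our first result (Theorem 1) covers every non-negative opponent-coordinating matrix. On large networks of maximum degree $\Delta$, and under the worst activation sequence, one switch per agent becomes $\Delta^{\Theta(\Delta)}$ switches per agent. The exponents in our upper and lower bounds agree asymptotically and are given by an interval-packing problem. Our second result (Theorem 2) concerns round-robin activation and non-negative matrices whose diagonal entries both exceed the off-diagonal ones. It shows that the response to a one-step reward can last exponentially many rounds and, for rational data, is PSPACE-complete to predict.

Several tools are borrowed. Recursive constructions in which each layer drives the next several times appear in [7]. Replacing negation by complementary copies is a standard device, used for asynchronous networks in [9]. The idea of driving a circuit by a binary counter inside a convergent network comes from work on symmetric threshold networks [11], [12], where it relies on exponentially large weights.

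## II. Imitation under Temporary Rewards

We use the model of [2] with identical agents. The agents $1,\dots,n$ are the nodes of an undirected graph, and agent $i$ has neighbor set $\mathcal N_i$ and degree $\deg_i$. Each agent plays a strategy $x_i\in\{A,B\}$ and earns $u_i=\sum_{j\in\mathcal N_i}\pi_{x_i,x_j}$, where

$$
\pi=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad a>b\ge0,\quad d>c\ge0, \tag{1}
$$

and the first row and column correspond to $A$. We write

$$
s_A=a-b,\qquad s_B=d-c,\qquad \mu=\min\{a,d\}.
$$

An agent playing $S$ thus gains $s_S$ whenever a neighbor switches to $S$.

At each time $0,1,2,\dots$ one agent is active. She switches if and only if some neighbor playing the other strategy earns strictly more than every member of $\mathcal N_i\cup\{i\}$ who plays her current strategy. Every agent is active infinitely often. A state is an *equilibrium* if no agent would switch in it. Under *round-robin activation*, the order $1,\dots,n$ is repeated forever, and each pass is a *round*.

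A *uniform reward $r$ of duration $\tau$* adds $r$ to the first row of $\pi$ for the updates at times $0,\dots,\tau-1$. During that period, each $A$-player $i$ earns an extra $r\deg_i$. The initial state is always an equilibrium of the unrewarded game.

For $\tau=\infty$, there are at most $n$ switches, all toward $A$, and the final state does not depend on the activation sequence [2, Corollary 1].

Withdrawing the reward after the network has settled causes at most $n$ further switches, all toward $B$. To see this, suppose that $i$ is the first agent to switch to $A$ after the withdrawal. At some earlier moment, either in the rewarded equilibrium or when $i$ switched to $B$, a $B$-player was a top earner in $\mathcal N_i\cup\{i\}$. This property survives both the withdrawal and all switches toward $B$, a contradiction. The case of interest is therefore a reward that ends while the network is still moving.

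## III. Number of Switches after a Reward Is Withdrawn

Fix $\pi$ and $r>0$. Let $M(n,\Delta)$ be the largest number of switches that can follow the withdrawal of the uniform reward $r$. The maximum is over connected networks with $n$ agents and degrees at most $\Delta$, initial equilibria, durations and activation sequences.

This quantity is governed by a packing problem. Let $\Lambda_A=a\mathbb Z+b\mathbb Z$ and $\Lambda_B=c\mathbb Z+d\mathbb Z$.

**Definition 1.** A *rung of type* $S\in\{A,B\}$ is a closed interval $[y,y+s_S]$ with $y\in\Lambda_S$. A *ladder* is a sequence of rungs of alternating types, each disjoint from and below the one before it. We denote by $\ell(T)$ the largest number of rungs in a ladder contained in $[0,T]$.

Every interval $(y,y+2a]$ contains an $A$-rung, and every interval $(y,y+2d]$ contains a $B$-rung. Together with a comparison of lengths, this gives

$$
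\frac{T}{a+d}-2\le\ell(T)\le\frac{2T}{s_A+s_B}+1. \tag{2}
$$

### A. Upper Bound

**Proposition 1.** *Under (1) and without rewards, a network with degrees at most $\Delta$ makes at most $n\Delta(2\Delta)^{\ell(\mu\Delta)}$ switches, from any state and under any activation sequence.*

*Proof.* Let $u_i^S(j)$ be the payoff of agent $i$ when she and exactly $j$ of her neighbors play $S$. For $1\le j\le\deg_i$, call

$$
I(i,S,j)=[u_i^S(j-1),\,u_i^S(j)]
$$

a *step*. It is a rung of type $S$. Define its *height* as the largest number of rungs in a ladder that begins with it and consists of steps.

Steps of type $A$ lie in $[0,a\Delta]$ and steps of type $B$ lie in $[0,d\Delta]$. In a ladder of steps, all rungs except possibly the first therefore lie in $[0,\mu\Delta]$. Hence no height exceeds $\ell(\mu\Delta)+1$.

Give a step of height $\eta$ the weight $(2\Delta)^{\eta-1}$. With $j_i(x)$ denoting the number of neighbors who share the strategy of $i$, define

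$$
\Phi(x)=\sum_{i=1}^n\ \sum_{j=1}^{j_i(x)}\operatorname{weight}I(i,x_i,j).
$$

This is an integer between $0$ and $n\Delta(2\Delta)^{\ell(\mu\Delta)}$, so it suffices to show that every switch increases it.

Suppose that $i$ switches from $B$ to $A$, the other case being symmetric. Let $v$ be her highest-earning $A$-neighbor. The sum gains the step $[u_v,u_v+s_A]$ of agent $v$, of height $\eta$, say. It loses $j_i(x)$ steps of agent $i$ and one step of each of her $B$-neighbors, at most $2\Delta-2$ steps in total.

Each lost step has type $B$, and its right endpoint is at most the payoff of some $B$-player in $\mathcal N_i\cup\{i\}$, which is less than $u_v$. Each therefore has height at most $\eta-1$. The total weight lost is less than $(2\Delta)^{\eta-1}$, so $\Phi$ increases. ∎

### B. Lower Bound

**Proposition 2.** *Fix $\pi$ satisfying (1) and $r>0$. As $\Delta\to\infty$, uniformly for $n\ge\Delta^4$,*

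$$
M(n,\Delta)\ge n\Delta^{(1-o(1))\ell(\mu\Delta)}.
$$

The idea is to place one layer of agents at each rung of a long ladder. While the agents of a layer each switch once, the next layer reverses its state $\Delta^{1-o(1)}$ times. We first need a ladder whose endpoints can be earned by agents of degree at most $\Delta$. Put $\gamma=3(a+d)$.

**Lemma 1.** *For each $\varepsilon\in(0,1/4)$ there are $J$ and $T_0$ such that, for all $T\ge T_0$ and all integers $l_0$, some ladder in $[\varepsilon T,(1-\varepsilon)T]$ has the following properties.*

1. *It has at least $(1-O(\varepsilon))\ell(T)$ rungs, where the implied constant depends only on $\pi$.*
2. *The left endpoints of consecutive rungs differ by at most $\gamma$.*
3. *The left endpoint of each rung of type $S$ belongs to $\Lambda_S'$, where*

$$
\Lambda_A'=a\mathbb Z+b\{l_0,\dots,l_0+J\},\qquad \Lambda_B'=d\mathbb Z+c\{l_0,\dots,l_0+J\}.
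$$

*Proof.* If $b/a$ is rational, then $\Lambda_A'=\Lambda_A$ for large $J$. If it is irrational, then for any given $\eta>0$ and large $J$, the set $\Lambda_A'$ meets every open interval of length $\eta$. The required $J$ does not depend on $l_0$, which only translates the set. The same holds for $c/d$ and $\Lambda_B'$.

*Case 1: both ratios are irrational.* Take $\eta=\varepsilon\min\{s_A,s_B\}$. Starting from $\varepsilon T$, place rungs of alternating types that satisfy property 3, leaving gaps shorter than $\eta$. Property 2 holds. At least

$$
\frac{2(1-2\varepsilon)T}{(1+\varepsilon)(s_A+s_B)}-2
$$

rungs fit, so property 1 follows from (2).

*Case 2: one ratio, say $c/d$, is rational.* Then $\Lambda_B$ is a discrete group. Take a longest ladder in $[0,T]$.

If $b/a$ is irrational, consider an $A$-rung between two $B$-rungs. The distance between these $B$-rungs belongs to $\Lambda_B$ and exceeds $s_A$, so it is at least $s_A+\eta$ for some $\eta>0$ depending only on $\pi$. We can therefore move each such $A$-rung within its gap so that it starts in $\Lambda_A'$. If $b/a$ is rational, no move is needed.

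The result is still a longest ladder. No gap between consecutive rungs exceeds $2(a+d)$, since two more rungs would fit in it. This gives property 2. Finally, delete the first rung, the last rung, and all rungs not contained in $[\varepsilon T,(1-\varepsilon)T]$. Only $O(\varepsilon T+1)$ rungs are deleted, so property 1 follows from (2). ∎

We now construct the network. Fix $\varepsilon$ and let $\Delta$ be large in terms of $\pi$, $r$ and $\varepsilon$. Fix an integer $q$, depending only on $\pi$, with

$$
(q-1)\min\{s_A,s_B\}>\gamma. \tag{3}
$$

Put $w=\lceil\Delta/\ln\Delta\rceil$ and $m=qw$, so that $m=o(\Delta)$.

Apply Lemma 1 with $T=\mu\Delta$ and $l_0=2m+1$, and list the rungs from top to bottom as $I_0,\dots,I_{L+1}$. For $0\le t\le L$, let $\alpha_t$ and $\beta_t$ be the left endpoints of the $A$-rung and the $B$-rung among $I_t,I_{t+1}$. Whenever the terms are defined,

$$
|\alpha_t-\beta_t|\le\gamma,\qquad \alpha_t>\beta_{t+1}+s_B,\qquad \beta_t>\alpha_{t+1}+s_A. \tag{4}
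$$

There are three kinds of components.

*Movers.* Layer $t\in\{0,\dots,L\}$ consists of $4m$ agents called movers. It is partitioned into two *groups* $V_t^+,V_t^-$ and also into two *control sets* $D_t^+,D_t^-$, so that each group meets each control set in $m$ agents. If $X_t^\pm$ is the current number of $A$-players in $D_t^\pm$, we set

$$
e_t^+=m-X_t^+,\qquad e_t^-=m+q-X_t^-.
$$

*Relays.* For $t\ge1$ and $\sigma\in\{+,-\}$, each mover $v\in V_t^\sigma$ has an $A$-playing relay $g_v$ and a $B$-playing relay $h_v$. Both are adjacent to $v$ and to all of $D_{t-1}^\sigma$. Writing $[\cdot]$ for an indicator, we will arrange that their unrewarded payoffs are

$$
\begin{aligned}
u_{g_v}&=\alpha_t+s_A\big([x_v=A]-e_{t-1}^\sigma\big),\\
u_{h_v}&=\beta_t+s_B\big([x_v=B]-q+e_{t-1}^\sigma\big).
\end{aligned} \tag{5}
$$

A mover $v$ in layer $0$ has only a $B$-playing relay $h_v$. This relay is adjacent to no other mover and will earn $\beta_0+s_B[x_v=B]$.

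*Pads.* An $S$-pad of a relay is an additional neighbor, which is also a leaf of a private star with $\Delta$ leaves. All members of that star play $S$.

To obtain (5), write $\alpha_t=ak+bl$ with $l_0\le l\le l_0+J$. Since $\varepsilon\mu\Delta\le\alpha_t\le(1-\varepsilon)\mu\Delta$ and $l=o(\Delta)$, we have

$$
k=\Omega(\Delta),\qquad k,l\ge2m+1,\qquad k+l\le\Delta.
$$

The relay $g_v$ is adjacent to only $2m+1$ movers. We can thus add pads so that it has exactly $k$ neighbors playing $A$ and $l$ playing $B$ when $x_v=B$ and $e_{t-1}^\sigma=0$. The first line of (5) then holds for all states of the movers, by linearity. The relays $h_v$ are padded in the same way, using $\beta_t=dk+cl$ and the reference state $x_v=A$, with $e_{t-1}^\sigma=q$ if $t\ge1$.

Movers have degree at most $4m+2$, so no degree exceeds $\Delta$. The network is connected and has $O(Lm\Delta^2)=o(\Delta^4)$ agents.

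**Lemma 2.** *The state in which all movers play $B$ is an equilibrium. While the reward $r$ is in force and only movers have been activated, any active mover adopts $A$.*

*Proof.* Without the reward, and whatever the movers play, movers and pads earn $O(m)$, relays earn between $\varepsilon\mu\Delta-O(m)$ and $(1-\varepsilon)\mu\Delta+O(m)$, and star centers earn at least $\mu\Delta$. Hence each relay earns more than all its neighbors, and each pad follows its center. The other members of the stars see only their own strategy.

When all movers play $B$, every $e_t^\pm$ is at least $q$. For a mover $v$ in layer $t$, the relay $h_v$ then earns more than $\beta_t$. The only possible $A$-neighbors of $v$ are $g_v$, which earns at most $\alpha_t-qs_A<\beta_t$, and relays of layer $t+1$, which earn at most $\alpha_{t+1}<\beta_t$. So the state is an equilibrium.

For the second claim, every $B$-player in $\mathcal N_v\cup\{v\}$ earns at most $\beta_t+O(m)$. Moreover, $v$ is adjacent to an $A$-relay whose unrewarded payoff is at least $\beta_t-O(m)$. This is $g_v$ if $t\ge1$, and a relay of layer $1$ if $t=0$. That relay has degree $\Omega(\Delta)$, so the reward lifts it above all these $B$-players. ∎

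We say that layer $t$ *signals* $+$ if $(e_t^+,e_t^-)=(0,q)$, and *signals* $-$ if $(e_t^+,e_t^-)=(q,0)$. It is *in position* $\sigma$ if all of $V_t^\sigma$ play $A$ and all of $V_t^{-\sigma}$ play $B$. In either position, each control set contains $m$ players of each strategy, so the layer signals $+$.

**Lemma 3.** *Suppose that the reward has been withdrawn and only movers have been activated. Let $1\le t\le L$, let layer $t-1$ signal $\sigma$, and let $0\le e_t^+,e_t^-\le q$. Then an active $B$-player in $V_t^\sigma$ switches to $A$, and an active $A$-player in $V_t^{-\sigma}$ switches to $B$.*

*Proof.* Let $v\in V_t^\sigma$ play $B$. Since $e_{t-1}^\sigma=0$, the relay $g_v$ earns $\alpha_t$. The $B$-players in $\mathcal N_v\cup\{v\}$ are:

- $v$ herself, who earns $O(m)$;
- $h_v$, which earns $\beta_t-(q-1)s_B$;
- relays of layer $t+1$, if any, which earn at most $\beta_{t+1}+s_B$ because $e_t^\pm\le q$.

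By (3) and (4), all of them earn less than $\alpha_t$.

Now let $v\in V_t^{-\sigma}$ play $A$. Since $e_{t-1}^{-\sigma}=q$, the relay $h_v$ earns $\beta_t$. The corresponding $A$-players earn $O(m)$, $\alpha_t-(q-1)s_A$, and at most $\alpha_{t+1}+s_A$, the last because $e_t^\pm\ge0$. All of these are less than $\beta_t$. ∎

*Proof of Proposition 2.* Offer the reward at the equilibrium of Lemma 2. Activate $m-q$ members of $D_0^+$, $m+q$ members of $D_0^-$, and all of $V_1^+,\dots,V_L^+$. Then withdraw the reward. Layer $0$ now signals $-$, and all other layers are in position $+$.

We recursively define an activation sequence $\operatorname{Flip}(t)$. It is used when layer $t-1$ signals $\sigma$, layer $t$ is in position $-\sigma$, and all later layers are in position $+$. Its net effect will be to put layer $t$ in position $\sigma$ and change nothing else.

Let $\operatorname{Flip}(L+1)$ be empty. For $t\le L$, repeat the following $w$ times, always choosing members of layer $t$ who have not yet been activated in this call.

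1. Activate $q$ members of $D_t^+$ who play $A$ and $q$ members of $D_t^-$ who play $B$.
2. Run $\operatorname{Flip}(t+1)$.
3. Activate $q$ members of $D_t^+$ who play $B$ and $q$ members of $D_t^-$ who play $A$.
4. Run $\operatorname{Flip}(t+1)$.

We verify the claimed effect by downward induction on $t$. Both $e_t^\pm$ remain in $[0,q]$, so every activation in steps 1 and 3 is a switch by Lemma 3. After step 1, layer $t$ signals $-$, and step 2 takes layer $t+1$ to position $-$. After step 3, layer $t$ signals $+$, and step 4 returns layer $t+1$ to position $+$. Since $m=qw$, every member of layer $t$ switches exactly once, as required.

It follows that $\operatorname{Flip}(1)$ contains at least $4m(2w)^{L-1}\ge(2w)^L$ switches.

For $n\ge\Delta^4$, take $\lfloor n/\Delta^4\rfloor$ copies of the network. Chain them together by edges between unused leaves of $B$-playing stars, and attach the remaining agents as a path of $B$-players at another such leaf. This affects none of the comparisons above. Prepare all copies while the reward is in force, run $\operatorname{Flip}(1)$ in each after the withdrawal, and then continue in round-robin order. We obtain

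$$
M(n,\Delta)\ge\lfloor n/\Delta^4\rfloor(2w)^L.
$$

Here $2w=\Delta^{1-o(1)}$ and $L\ge(1-O(\varepsilon))\ell(\mu\Delta)-2$. Since $\ell(\mu\Delta)\to\infty$ and $\varepsilon$ is arbitrary, the proposition follows. ∎

The two propositions combine into our first main result.

**Theorem 1.** *Fix $\pi$ satisfying (1) and $r>0$. As $\Delta\to\infty$, uniformly for $n\ge\Delta^4$,*

$$
M(n,\Delta)=n\Delta^{(1+o(1))\ell(\mu\Delta)}=n\Delta^{\Theta(\Delta)}.
$$

*If $\pi$ is the identity matrix, the exponent is $(1/2+o(1))\Delta$. If $b/a$ and $c/d$ are both irrational, it is*

$$
\left(\frac{2\min\{a,d\}}{a-b+d-c}+o(1)\right)\Delta.
$$

*Proof.* The first statement follows from Propositions 1 and 2 and from (2). For the identity matrix, a ladder consists of disjoint closed unit intervals with integer endpoints, so $\ell(T)=T/2+O(1)$. If both ratios are irrational, then $\Lambda_A$ and $\Lambda_B$ are dense. The gaps can be made arbitrarily short, so $\ell(T)=2T/(s_A+s_B)+O(1)$. ∎

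**Corollary 1.** *Fix $\pi$ satisfying (1) and $r>0$. Then $M(n,\Delta(n))$ is bounded by a polynomial in $n$ if and only if $\Delta(n)=O(\log n/\log\log n)$.*

*Proof.* Sufficiency follows from Proposition 1 and (2). For necessity, apply Theorem 1 with the degree bound $\min\{\Delta(n),\lfloor n^{1/4}\rfloor\}$ along a subsequence on which $\Delta(n)\log\log n/\log n\to\infty$. ∎

## IV. Control through Temporary Rewards

The sequences in Section III keep some agents waiting for a very long time. We now turn to round-robin activation, where every agent is active regularly and the controller knows the whole sequence. Throughout this section we assume

$$
\min\{a,d\}>\max\{b,c\},\qquad b,c\ge0. \tag{6}
$$

The following is the finite-duration counterpart of the uniform reward problem in [2].

**Problem 1 (Temporary uniform reward control).** Given a network at equilibrium and a duration $\tau$, find the infimum of the uniform rewards of duration $\tau$ after which all agents eventually play $A$ under round-robin activation. The infimum is $\infty$ if there is no such reward.

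We show that this is intractable already for $\tau=1$, by making the network run a sequential circuit.

### A. Simulation of Circuits

A *circuit* is a list of $N$ elements, each on or off, which are updated in list order in every round. The first element, the *start*, is on in round 1 and off afterward. Every other element is of one of two kinds.

- A *gate* takes the OR or the NOR of one or more earlier elements.
- A *latch* has two other elements as its *set input* and *reset input*. The reset input precedes both the latch and the set input in the list. When updated, the latch turns off if its reset input is on. Otherwise it turns on if its set input is on, and keeps its value if not.

We require every reset input to be on after its update in round 1, so that initial values are irrelevant. One element other than the start is designated as the *output*.

**Proposition 3.** *Fix $\pi$ satisfying (6) and $r>0$. For every circuit there is a network at equilibrium with the following behavior under round-robin activation.*

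1. *If the output is first on in round $t$, then every uniform reward of size at least $r$ and duration 1 eventually makes all agents play $A$, but not before round $t$.*
2. *If the output is never on, then no uniform reward of duration 1 makes all agents play $A$.*

*For rational $\pi$ and $r$, the network can be constructed in polynomial time. It has $O(N)$ agents if fan-in and fan-out are bounded.*

We first work in a simplified model. In a *strength graph* $H$, each vertex $v$ has a pair of non-negative integers $(\lambda_v^A,\lambda_v^B)$, and its current *strength* is $\lambda_v^{x_v}$. An active vertex adopts the strategy of the strongest vertices among itself and its neighbors. In every update that we use, these strongest vertices will agree.

A *cell of type* $(\lambda,\lambda')$ consists of two non-adjacent vertices, $v^+$ with pair $(\lambda,\lambda')$ and $v^-$ with pair $(\lambda',\lambda)$. The cell is *on* if $(v^+,v^-)$ play $(A,B)$ and *off* if they play $(B,A)$. Both vertices thus have strength $\lambda$ when it is on and $\lambda'$ when it is off.

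A *positive link* between two cells consists of the two edges joining vertices of equal sign. A *negative link* joins vertices of opposite sign. A cell is activated by activating its two vertices consecutively. It then copies the strongest of itself and its linked cells, with the value negated across a negative link.

Give the elements of the circuit the ranks $N,N-1,\dots,1$ in list order, and put

$$
\Sigma=3N+1,\qquad \Sigma'=\left\lceil\frac{a\Sigma}{a-c}\right\rceil+1.
$$

The graph $H$ has the following parts.

- **Main cells.** The element of rank $i$ has a main cell of type $(3i,0)$. Except for the start, this cell is positively linked to a private *default cell* of type $(3i+1,3i+1)$. The default is on for NOR gates and off for OR gates and latches.
- **Gates.** The main cell of a gate is linked to the main cells of its inputs, positively for OR and negatively for NOR.
- **Latches.** A latch of rank $i$ also has an *entry cell* of type $(2,1)$ and a *memory cell* of type $(3i+2,1)$. Positive links form a path from the main cell of the set input, through the entry and memory cells in that order, to the main cell of the latch. The main cell of the reset input is negatively linked to both the entry and the memory cell.
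- **Start.** Let $p^+,p^-$ be the vertices of the start's main cell. Attach two pendant vertices to $p^+$: a *guard* with pair $(\Sigma,\Sigma)$ and a *sponsor* with pair $(\Sigma-1,\Sigma-1)$.
- **Fuses.** A *fuse of power $\rho$* from $v$ to $v'$ is a path $v,f_1,f_2,f_3,v'$ whose three new vertices have pairs $(2,1)$, $(\rho,1)$ and $(\rho,1)$. The first fuse has power $\Sigma$ and runs from $p^+$ to $p^-$. The second has power $\Sigma'+1$ and runs from the $+$ vertex of the output's main cell to a new vertex $z$ with pair $(\Sigma',\Sigma')$.

Initially the default cells have their stated values, the sponsor plays $A$, and all other vertices play $B$. In particular, the cells other than defaults begin neither on nor off.

Each round activates $p^+$ and $p^-$, and then the other elements in list order. For a gate we activate its main cell, and for a latch its entry, memory and main cells in that order. Next come the first fuse and the second fuse, each in the order $f_1,f_2,f_3$, then $z$, and finally all remaining vertices.

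**Lemma 4.** *The initial state of $H$ is an equilibrium. If the first activation is forced to switch $p^+$ to $A$, then the main cells reproduce the run of the circuit. The inner vertices of the second fuse and the vertex $z$ play $B$ until the first round in which the output is on, and switch to $A$ in that round.*

*Proof.* Default vertices and the guard are stronger than their only neighbors, so they never switch. Neither does the sponsor, since $p^+$ has strength $0$ when playing $B$.

Among the other vertices, only two kinds initially have an $A$-neighbor. One is $p^+$, which follows the guard. The other is a main vertex, of rank $i$ say, adjacent to the $A$-playing half of its default cell. By the choice of signs, such a vertex is also adjacent to the $-$ vertex of an input or memory cell, which plays $B$ with strength at least $3i+2$. Hence the initial state is an equilibrium.

We will use the following observation. The neighbors that *read* a main cell of rank $i$ belong to main cells of later gates, entry cells, memory cells of later latches, or the first position of a fuse. In every state, their strengths are below $3i$. They therefore never overrule a default cell, the guard, or $p^-$ while it plays $B$.

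*Fuses.* A fuse stays at $B$ while both its ends play $B$. Its first end has strength $0$ when playing $B$ and at least $3$ when playing $A$. Its second end has strength below $\rho$ when playing $B$. So if the first end plays $A$ when the fuse is activated, then $f_1,f_2,f_3$ adopt $A$ in turn. They keep it forever, because $f_2$ is then stronger than any $B$-player they can see.

*Start.* In round 1, $p^+$ switches to $A$ and $p^-$ keeps $B$, so the start is on. The first fuse adopts $A$ later in that round. From round 2 onward, $p^+$ follows the guard and $p^-$ follows the fuse, so the start is off.

We treat the remaining elements by induction over the updates.

*Gates.* All inputs of a gate of rank $i$ have already been updated in the current round. An input that is on has strength at least $3i+3$ and overrules the default. If all inputs are off, they have strength $0$ and the default decides. The cell thus computes OR or NOR as required.

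*Latches.* If the reset input is on, its rank makes it the strongest cell seen by both the entry and the memory cell, regardless of all other strategies. Both turn off. In particular, this happens in round 1.

If the reset input is off, it has strength $0$. If the latch was on, the entry cell follows either the memory cell or a set input that is on, and the memory cell follows itself. Both stay on. If the latch was off, the entry and memory cells have strength $1$ and the main cell has strength $0$. The entry cell then turns on exactly when the set input is on. In that case its strength becomes $2$, and the memory cell follows it. Otherwise both stay off.

In all cases, the main cell follows the memory cell if that cell is on, and follows its default otherwise. It therefore takes the correct value.

Finally, the second fuse adopts $A$ in the first round in which the output is on. The only neighbor of $z$ then has strength $\Sigma'+1$, so $z$ follows at once. ∎

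*Proof of Proposition 3.* We turn strengths into payoffs by attaching $H$ to two pools of agents. Let $\delta$ be the maximum degree of $H$, and put

$$
\bar a=\max\{a,d\},\qquad G=(\delta+3)\bar a,\qquad U=\theta\,(|H|+G\Sigma).
$$

Here $\theta$ is a sufficiently large integer depending only on $\pi$ and $r$. Note that $\Sigma'=O(\Sigma)$, and that $ad>bc$ by (6). For each vertex $v$ of $H$, define

$$
\begin{aligned}
n_v^A&=\left\lceil\frac{(d-b)U+G(d\lambda_v^A-b\lambda_v^B)}{ad-bc}\right\rceil,\\
n_v^B&=\left\lceil\frac{(a-c)U+G(a\lambda_v^B-c\lambda_v^A)}{ad-bc}\right\rceil.
\end{aligned}
$$

Both numbers are positive for large $\theta$. Before rounding, they solve

$$
an_v^A+bn_v^B=U+G\lambda_v^A,\qquad cn_v^A+dn_v^B=U+G\lambda_v^B.
$$

Add a pool $W_A$ of $\lceil(U+G(\Sigma'+2))/a\rceil$ agents playing $A$, and a pool $W_B$ of $n_z^B$ agents playing $B$. Join each $v$ to $n_v^A$ members of $W_A$ and $n_v^B$ members of $W_B$. The first pool is large enough because $\lambda_v^A\le\Sigma'+1$. The second is large enough because $(a-c)\Sigma'\ge a\Sigma\ge a\lambda_v^B$ for $v\ne z$. Note that $z$ is adjacent to all of $W_B$.

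Add one more $A$-player $z'$, whose neighbors are exactly $W_A$. All new agents are activated at the end of each round. The network has $O(U)=O(\delta N)$ agents, which gives the claims about size and construction time.

*The network follows $H$.* While the pools keep their strategies, rounding contributes between $0$ and $2\bar a$ to the payoff of $v$, and neighbors in $H$ contribute between $0$ and $\delta\bar a$. Hence

$$
U+G\lambda_v^{x_v}\le u_v<U+G(\lambda_v^{x_v}+1). \tag{7}
$$

Pool members earn at most $|H|\bar a<U$. The vertices of $H$ therefore update exactly as in Lemma 4.

The agent $z'$ earns more than all other agents, so it holds itself and $W_A$ at $A$. Until the second fuse adopts $A$, the vertex $z$ is the strongest in $H$ and holds $W_B$ at $B$. No pool member is activated between that fuse and $z$. The initial state is thus an equilibrium, and the correspondence lasts up to and including the switch of $z$.

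*The reward starts the circuit.* A reward of duration 1 affects only the first update of $p^+$. The sponsor has degree at least $U/\bar a$. For large $\theta$, a reward of size at least $r$ raises its payoff by at least $2G$. By (7), it then earns more than every $B$-player seen by $p^+$, so $p^+$ switches to $A$.

Any other reward of duration 1 either has this same effect or leaves the network at equilibrium. If the output is never on, then $z$ plays $B$ forever in both cases. This proves statement 2.

*The output converts the network.* Suppose that the output is first on in round $t$. Then $z$ plays $B$ until that round, and switches to $A$ during it.

As long as $z$, $z'$ and $W_A$ play $A$, every $B$-player earns less than $U+G(\Sigma+1)$, while $z$ and $z'$ earn at least this much. This is true whatever $W_B$ plays, since switches toward $A$ raise the payoffs of $A$-players and lower those of $B$-players. Consequently $z$, $z'$ and $W_A$ never leave $A$, and all of $W_B$ adopts $A$ permanently.

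Each vertex $v$ of $H$ now has

$$
n_v=n_v^A+n_v^B=\frac{a-c+d-b}{ad-bc}\,U+O(G\Sigma)
$$

pool neighbors, all playing $A$. It earns at least $an_v$ when playing $A$ and at most $cn_v+\delta d$ when playing $B$. Since $a>c$ and $\theta$ is large, every $A$-player in $H$ earns more than every $B$-player. The graph $H$ is connected, because every cell leads through earlier elements to $p^+$ and $p^-$, which the first fuse joins. Strategy $A$ therefore spreads from $z$ to all of $H$, which proves statement 1. ∎

### B. Convergence Time and Complexity

It remains to choose the circuit. In the formulas below, each negation or conjunction is implemented by a constant number of NOR gates placed just before the element that uses it.

**Lemma 5.** *For every $K\ge1$ there is a circuit with $O(K)$ elements and bounded fan-in and fan-out in which one element $R_0$ is on exactly in rounds $1,3,\dots,2^{K+1}-1$, and another element $P_K$ is first on in round $2^K+1$.*

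*Proof.* Let $R_K$ be the start, and use the list

$$
R_K,\ Q_K,\ P_K,\ R_{K-1},\ \dots,\ R_1,\ Q_1,\ P_1,\ R_0,\ C_1,\ \dots,\ C_K.
$$

The elements $Q_k$ and $P_k$ are latches with reset input $R_k$. Their set inputs are $P_k$ and $C_k$, respectively. The other elements are

$$
R_{k-1}=R_k\vee(P_k\wedge\neg Q_k),\qquad C_1=\neg R_0,\qquad C_{k+1}=C_k\wedge Q_k.
$$

All $R_k$ are on in round 1, so this is a valid circuit.

Read $P$ as a binary number with lowest bit $P_1$. We claim that for $0\le j<2^K$, after round $2j+1$ we have $P=j$, $Q\le P$ bitwise, $R_0$ on, and all $C_k$ off. This holds for $j=0$.

Suppose that it holds for $j$. In round $2j+2$, $Q$ becomes equal to $P$, $P$ is unchanged, and all $R_k$ turn off. Then $C_k$ turns on exactly when all bits of $j$ below the $k$th equal one. If $j=2^K-1$, nothing changes afterward.

Otherwise, let $k$ be the position of the lowest zero bit of $j$. In round $2j+3$, the higher bits are unchanged, $Q_k$ stays off, and $P_k$ turns on. Hence $R_{k-1},\dots,R_0$ turn on, the lower latches are reset, and all $C_i$ turn off. This is the claim for $j+1$. The bit $P_K$ is first on when $j=2^{K-1}$. ∎

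**Theorem 2.** *Fix $\pi$ satisfying (6) and $r>0$, and consider round-robin activation.*

1. *For every $K\ge1$ there is a network of $O(K)$ agents at equilibrium in which the uniform reward $r$ of duration 1 leads all agents to $A$, but only after at least $2^K$ rounds.*
2. *If $\pi$ and $r$ are rational, it is PSPACE-complete to decide whether this reward leads a given network from a given equilibrium to the all-$A$ state. Moreover, for $\tau=1$ it is PSPACE-hard to distinguish instances of Problem 1 with value at most $r$ from instances with value $\infty$.*

*Proof.* For statement 1, apply Proposition 3 to the circuit of Lemma 5 with output $P_K$.

The decision problem in statement 2 is in PSPACE, since it suffices to simulate $2^n+1$ rounds. For hardness, we reduce from the following problem: given an acyclic Boolean circuit computing $F:\{0,1\}^K\to\{0,1\}^K$, decide whether some iterate $F^j(0)$ has first bit one. This is PSPACE-hard, because $F$ can be the step function of a polynomial-space machine whose initial configuration is encoded as $0$ and whose first bit indicates acceptance. Only $j<2^K$ needs to be considered.

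Append the following to the circuit of Lemma 5, in this order:

- the gate $Z=\neg R_0\vee R_K$;
- latches $X_1,\dots,X_K$, where $X_k$ has reset input $R_0$ and set input $Y_k$;
- latches $Y_1,\dots,Y_K$, where $Y_k$ has reset input $Z$ and its set input is the gate for the $k$th bit of $F(X)$;
- gates computing $F(X)$.

Both $R_0$ and $Z$ are on in round 1, so the circuit is valid and both registers are cleared. In each even round, $X$ receives $Y$, then $Y$ is cleared, and then $F(X)$ is computed. In each of the rounds $3,5,\dots,2^{K+1}-1$, $X$ is cleared and $Y$ receives the value computed in the preceding round.

By induction, $X=F^j(0)$ after round $2j+2$ for $0\le j<2^K$. After round $2^{K+1}$, the element $R_0$ stays off and $Y$ stays zero, so $X$ no longer changes. Thus $X_1$ is on in some round if and only if the instance is positive. Proposition 3 with output $X_1$ gives both hardness claims. ∎

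In particular, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm approximates Problem 1 within any finite factor. Large degrees are essential here. If $\Delta=O(\log n/\log\log n)$, then Proposition 1 shows that direct simulation solves the decision problem in polynomial time.

## V. Concluding Remarks

For opponent-coordinating imitators, a reward that is kept until the network settles causes at most two switches per agent, including those after its withdrawal. Ending it earlier can cause $\Delta^{\Theta(\Delta)}$ switches per agent, and we have determined the asymptotic exponent for every common payoff matrix satisfying (1). Under (6), exponentially long responses and PSPACE-hardness occur even with round-robin activation. The efficiency guarantees of [2] therefore cannot be extended to rewards of arbitrary duration without further restrictions, such as a bound on the degrees.

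Two questions remain. The sharp exponent in Theorem 1 uses a specially chosen activation sequence, and we do not know whether round-robin activation can attain it. Both constructions also depend on the order of updates, so they give no lower bound on the expected convergence time under independent random activation.
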